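\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage[numbers]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\EDM}{{\rm EDM}}
\newcommand{\HM}{H_{{\rm MISE},1}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{\bf The exponential cost of restricted bandwidth matrices in modal clustering of a normal mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Modal clustering with a kernel density estimator requires a bandwidth matrix. Bivariate simulations by Casa, Chac\'on and Menardi suggest that, in terms of the expected distance in measure, little is lost by taking this matrix to be scalar or by tuning it for gradient estimation. We show that in high dimension both choices can have an exponential cost. We study the mean shift partition with the normal kernel, based on $n=e^{\alpha d+o(d)}$ observations, $\alpha>0$, from the equal mixture of $N(\mu,I_d)$ and $N(-\mu,I_d)$, where $\Delta=|\mu|>1$ is fixed and $d\to\infty$. The best nonrandom scalar bandwidth is consistent if $\alpha>g(\Delta^{-2})$ and inconsistent if $\alpha<g(\Delta^{-2})$, where $g(p)=\{p^2-p-\log(1-p)\}/2$. If $\mu$ is spread evenly over $\kappa d$ coordinates, the threshold for diagonal matrices with entries bounded away from zero is $\kappa g(\Delta^{-2})$. In contrast, an unconstrained matrix computed from the data is consistent as soon as $n/d\to\infty$. The optimal bandwidth for gradient estimation is inconsistent for $\alpha<0.292$, in all three classes and for every $\Delta$. Finally, for an interval of values of $\alpha$, the best scalar bandwidth recovers the population partition while separating almost every observation from all the others.
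\end{abstract}

\section{Introduction}

In modal clustering the groups are the domains of attraction of the modes of a density. This gives the problem a population target, which is a partition of the whole space \citep{chacon15}. A kernel density estimate and the mean shift algorithm produce a second partition, and the error of the method can be measured by the probability mass on which the two disagree. The mean of this error is the \textit{expected distance in measure} (EDM).

Casa, Chac\'on and Menardi \cite{ccm} proposed the EDM as a criterion for choosing the amount of smoothing, and studied its asymptotic form in one dimension. For multivariate data they raised two questions. The first is how the error depends on whether the bandwidth matrix is scalar, diagonal or unconstrained. The second is how the best matrix compares with the one that is optimal for estimating the density gradient. In their bivariate experiments the three parametrizations performed alike, and they found the gradient bandwidth competitive.

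The aim of this work is to determine how far these findings extend. We let the dimension grow and keep the clustering problem as simple as possible: two spherical normal groups of equal weight, at a fixed distance. This case is favourable to a scalar bandwidth. By symmetry, smoothing does not move the boundary between the groups, so the bandwidth need not tend to zero (compare \citep[Remark 4]{ccm}).

Our main result identifies the exponential growth rate of the sample size at which the best nonrandom scalar bandwidth becomes consistent. We do the same for diagonal matrices with entries bounded away from zero, when the difference of the means is spread evenly over a fraction of the coordinates. Both exponents are positive, whereas a data-based unconstrained matrix only needs a sample that is large compared with the dimension. The gradient bandwidth needs an exponent of at least $0.292$, however large the fixed separation is and even if the matrix is unconstrained. We also find that a vanishing EDM does not guarantee a useful partition of the observed data.

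Section \ref{sec:back} describes the setting. Section \ref{sec:main} reviews related work, states the results and comments on them. The exponents are tabulated in Section \ref{sec:num}, and Section \ref{sec:concl} concludes. All proofs are in Appendix \ref{sec:proofs}.

\section{Background}\label{sec:back}

Let $X_1,\dots,X_n$ be independent observations from the density $f$ of
\[
\tfrac12N(\mu,I)+\tfrac12N(-\mu,I),\qquad \mu\in\R^d,\quad |\mu|=\Delta>1 .
\]
Since $\nabla\log f(x)=-x+\mu\tanh(\mu^\top x)$, there are two modes. The ideal population clustering $\mathscr C_0$ consists of the half-spaces $C_\pm=\{x:\pm\mu^\top x>0\}$.

For a symmetric positive definite matrix $H$, write $|v|_H^2=v^\top H^{-1}v$, and let $\hat f_H$ be the kernel estimator with kernel $N(0,H)$. The \textit{mean shift} algorithm \citep{fh75} iterates the map
\[
\hat m(x)=x+H\frac{\nabla\hat f_H(x)}{\hat f_H(x)}=\sum_{i=1}^nw_i(x)X_i,\qquad
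w_i(x)=\frac{e^{-|x-X_i|_H^2/2}}{\sum_je^{-|x-X_j|_H^2/2}} .
\]
With the normal kernel the iterates converge from every starting point \citep{yt20}. The data-based clustering $\hat{\mathscr C}_H$ groups together the points of $\R^d$ that have the same limit.

Let $\PP_f$ be the probability with density $f$. As $\mathscr C_0$ has two elements, the \textit{distance in measure} of \citep{chacon15,ccm} takes the form
\begin{equation}\label{eq:dist}
{\rm dist}(\hat{\mathscr C}_H,\mathscr C_0)=1-\max\{\PP_f(C_+\cap D_+)+\PP_f(C_-\cap D_-)\},
\end{equation}
where $D_+$ and $D_-$ range over distinct elements of $\hat{\mathscr C}_H\cup\{\emptyset\}$. Its expectation is $\EDM(H)$. The partition with a single cluster is at distance $1/2$.

The \textit{gradient bandwidth} $\HM$ is any minimizer of
\[
{\rm MISE}_1(H)=\E\int|\nabla\hat f_H-\nabla f|^2
\]
over the scalar, the diagonal or the unconstrained matrices. Its use for clustering was suggested in \cite{cd13} and examined in \cite{cm13}. A normal reference version is recommended in \cite{cgw16}.

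All limits are taken as $d\to\infty$ with $\Delta$ fixed, and the dependence of $n$, $\mu$ and $H$ on $d$ is left implicit. Unless stated otherwise, $H$ is nonrandom, although it may depend on $f$, and
\begin{equation}\label{eq:regime}
d^{-1}\log n\to\alpha\in(0,\infty).
\end{equation}
We call $H$ \textit{consistent} if $\EDM(H)\to0$, and \textit{inconsistent} if $\liminf\EDM(H)>0$.

\section{Bandwidth matrices for modal clustering}\label{sec:main}

\subsection{Asymptotic thresholds for consistency}

The parametrization of $H$ has been studied in fixed dimension for estimating a density \citep{wj93} and its derivatives \citep{cdw11}. There it affects the constant in the asymptotic error. For modal clustering, upper bounds on the error in fixed dimension are given in \cite{cgw17}. High-dimensional normal mixtures are treated in \cite{azizyan}, where a small clustering risk is obtained for all sufficiently large $n$ if the separation is at least of order $\sqrt d$. We are not aware of an earlier lower bound that separates the three classes of matrices in terms of clustering error.

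The closest work is that of Biroli and M\'ezard \cite{bm24}. They studied the value of a kernel estimate at one new point in regime \eqref{eq:regime}, through its analogy with the random energy model \citep{derrida,bkl02}. They found a critical scalar bandwidth below which a few observations dominate the estimate. For standard normal data their critical curve is $\alpha=g\{1/(1+h^2)\}$ in the notation below, so the function $g$ is due to them. They also observed that bandwidths chosen by squared error can be too small for the central limit theorem to apply. The same analogy is used in \cite{lm24} for an associative memory whose update resembles mean shift. That paper gives the threshold for retrieving a stored point and bounds its basin by a one-step analysis. The EDM, however, depends on where entire trajectories end. A lower bound for a class must also cover every matrix in it, including those on the critical curve.

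Put $P=(I+H)^{-1}$, with eigenvalues $p_1,\dots,p_d\in(0,1)$, and define
\[
g(p)=\tfrac12\{p^2-p-\log(1-p)\},\qquad G(H)=\sum_{j=1}^dg(p_j).
\]
The function $g$ is increasing and convex. It satisfies $g(p)\geq3p^2/4$, and $g(p)\sim3p^2/4$ as $p\to0$. Two quantities govern the EDM. The first is $\mu^\top P\mu$, which exceeds one exactly when $\E\hat f_H$ is bimodal. The second is $G(H)$, which is roughly the logarithm of the sample size needed for an accurate mean shift step from a new observation.

\begin{theorem}\label{thm:main}
Suppose that $H$ is scalar, or that its eigenvalues are bounded below by a positive constant.
\begin{enumerate}
\item[(a)] If $\limsup G(H)/d<\alpha$, $\liminf\mu^\top P\mu>1$ and $\mu$ is an eigenvector of $H$, then $\EDM(H)\to0$.
\item[(b)] If $\limsup G(H)/d\leq\alpha$ and $\limsup\mu^\top P\mu<1$, then $\EDM(H)\to1/2$.
\item[(c)] If $\liminf G(H)/d>\alpha$, then $\liminf\EDM(H)>0$.
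\end{enumerate}
\end{theorem}

In case (b) the two groups are merged. In case (c) a positive fraction of the mass is scattered among the modes attached to single observations. Since (b) includes the critical case $G(H)/d\to\alpha$, passing to subsequences shows that a consistent $H$ of the kind allowed in the theorem must satisfy
\begin{equation}\label{eq:nec}
\limsup G(H)/d\leq\alpha\qquad\text{and}\qquad\liminf\mu^\top P\mu\geq1 .
\end{equation}
Whether these two requirements are compatible depends on the parametrization.

\begin{theorem}\label{thm:classes}
\begin{enumerate}
\item[(a)] {\rm Scalar matrices.} The quantity $\inf_{h>0}\EDM(h^2I)$ tends to zero if $\alpha>g(\Delta^{-2})$, and has a positive lower limit if $\alpha<g(\Delta^{-2})$.
\item[(b)] {\rm Diagonal matrices.} Suppose that $\mu$ has $k$ nonzero coordinates, all of the same absolute value, and that $k/d\to\kappa\in(0,1]$. Fix $0<h_0^2<\Delta^2-1$. The infimum of $\EDM(H)$ over diagonal matrices with entries at least $h_0^2$ tends to zero if $\alpha>\kappa g(\Delta^{-2})$, and has a positive lower limit if $\alpha<\kappa g(\Delta^{-2})$.
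\item[(c)] {\rm Unconstrained matrices.} Here \eqref{eq:regime} is not assumed. Let $\ell$ be the largest eigenvalue of a matrix $\Sigma$, let $v$ be a corresponding unit eigenvector, and put
\[
H=\tfrac12|\ell-2|\,vv^\top+n^2d\,(I-vv^\top).
\]
Then $\E\,{\rm dist}(\hat{\mathscr C}_H,\mathscr C_0)\to0$ if $\Sigma=I+\mu\mu^\top$ and $n\to\infty$. The same holds for the data-based choice $\Sigma=n^{-1}\sum_iX_iX_i^\top$ if $n/d\to\infty$.
\end{enumerate}
\end{theorem}

Part (c) expresses the familiar spectral projection for normal mixtures \citep{vw04} as a bandwidth matrix. It shows that the exponential cost in (a) and (b) comes from the restriction on $H$.

We turn to the gradient bandwidth. Let $\lambda_0\approx0.773$ be the unique positive root of
\begin{equation}\label{eq:chi}
\chi(\lambda)=\log\frac{2+2\lambda}{2+\lambda}-\frac{\lambda}{(1+\lambda)^2},
\end{equation}
and set
\[
\alpha_0=\tfrac12\log\Big(\frac12+\frac1{\lambda_0}\Big)\approx0.2921,\qquad
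\alpha_1(\Delta)=\max\Big\{\alpha_0,\ \tfrac12\log\Big(\frac12+\frac1{\Delta^2-1}\Big)\Big\}.
\]

\begin{theorem}\label{thm:grad}
\begin{enumerate}
\item[(a)] In each of the three classes, $\HM$ is inconsistent if $\alpha<\alpha_0$.
\item[(b)] In the scalar class, $\HM$ is consistent if $\alpha>\alpha_1(\Delta)$ and inconsistent if $\alpha<\alpha_1(\Delta)$.
\item[(c)] The normal reference rule with unit scale, $H=[4/\{(d+4)n\}]^{2/(d+6)}I$, is inconsistent for every $\alpha\in(0,\infty)$.
\end{enumerate}
\end{theorem}

The last result concerns the labels that $\hat{\mathscr C}_H$ gives to the sample itself. Define $\tilde g(p)=\frac12\{p-\log(1-p)\}$, which exceeds $g(p)$, and $\tilde G(H)=\sum_j\tilde g(p_j)$.

\begin{theorem}\label{thm:single}
If $\liminf\tilde G(H)/d>\alpha$, the proportion of observations whose cluster contains no other observation tends to one in probability. This happens for $\HM$, in each class and for every $\alpha\in(0,\infty)$. If $g(\Delta^{-2})<\alpha<\tilde g(\Delta^{-2})$, then consistent scalar bandwidths exist, and it happens for all of them.
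\end{theorem}

\subsection{Some remarks}

\begin{remark}
In the last case of Theorem \ref{thm:single}, almost every observation is surrounded by a small cluster of its own. These clusters have negligible total mass, and a new observation passes between them on its way to one of the two main modes. Thus the EDM can be close to zero when the usual output of mean shift, started at the data, is useless. For large $\Delta$ this occurs over a wide range of exponents, from about $3/(4\Delta^4)$ to about $1/\Delta^2$.
\end{remark}

\begin{remark}
The even spread of $\mu$ in Theorem \ref{thm:classes}(b) is used to obtain the exact exponent. A lower bound holds for any direction. For diagonal $H$, the Cauchy--Schwarz inequality gives $G(H)\geq\frac34(\mu^\top P\mu)^2/\sum_j\mu_j^4$. By \eqref{eq:nec}, consistency with entries bounded away from zero therefore requires $\alpha\geq\limsup3/(4d\sum_j\mu_j^4)$.
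\end{remark}

\begin{remark}
The thresholds can be read as sample complexities. Let $n^*(\varepsilon,d)$ be the least integer such that $\inf_h\EDM(h^2I)\leq\varepsilon$ for all $n\geq n^*(\varepsilon,d)$. For a fixed $h$, the proof of Theorem \ref{thm:main}(a) uses no upper bound on $n$. Hence the lower and upper limits of $d^{-1}\log n^*(\varepsilon,d)$ both tend to $g(\Delta^{-2})$ as $\varepsilon\to0$.
\end{remark}

\begin{remark}
The lower bounds concern nonrandom matrices, like the oracle benchmarks in \cite{ccm}, and sample sizes that satisfy \eqref{eq:regime}. They refer to the partition computed by mean shift, which may differ from that of the continuous gradient flow of $\hat f_H$. Theorem \ref{thm:classes}(b) does not cover diagonal matrices with some entries tending to zero.
\end{remark}

\section{Numerical values}\label{sec:num}

Table \ref{tab:one} arranges the thresholds in the layout of the bivariate comparison in \cite{ccm}. Table \ref{tab:two} evaluates the formulas for the scalar class; no simulation is involved. For instance, when $\Delta=3$ the threshold sample size grows like $1.01^d$ for the best scalar bandwidth and like $1.34^d$ for the gradient bandwidth. Both factors are small at $d=2$, so there is no conflict with the bivariate experiments.

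\begin{table}[ht]\centering
\caption{Thresholds in $\alpha$, under the conditions of Theorems \ref{thm:classes} and \ref{thm:grad}.}\label{tab:one}
\begin{tabular}{lcc}
\hline
 & Best matrix for the EDM & $\HM$\\
\hline
Scalar & $g(\Delta^{-2})$ & $\alpha_1(\Delta)$\\
Diagonal & $\kappa g(\Delta^{-2})$ & at least $\alpha_0$\\
Unconstrained & $0$ & at least $\alpha_0$\\
\hline
\end{tabular}
\end{table}

\begin{table}[ht]\centering
\caption{Values of the exponents for scalar bandwidths.}\label{tab:two}
\begin{tabular}{lccccc}
\hline
$\Delta$ & 1.2 & 1.5 & 2 & 3 & 5\\
\hline
$g(\Delta^{-2})$ & 0.487 & 0.170 & 0.050 & 0.0095 & 0.0012\\
$\tilde g(\Delta^{-2})$ & 0.940 & 0.516 & 0.269 & 0.114 & 0.040\\
$\alpha_1(\Delta)$ & 0.510 & 0.292 & 0.292 & 0.292 & 0.292\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}

For two spherical normal groups, the form of the bandwidth matrix decides whether the sample complexity of mean shift clustering is at most linear or exponential in the dimension. Knowledge of the true density does not remove this cost from the scalar class. The choice of criterion also matters on the exponential scale, which supports the proposal of \cite{ccm} to select the bandwidth by a clustering loss. Theorem \ref{thm:single} adds a caution: in high dimension, a loss for the whole space and a loss for the observed sample can lead to opposite verdicts on the same partition. The limiting value of the EDM below the thresholds remains to be determined.

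\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

The letters $c,C$ denote positive constants that do not depend on $d$, and inequalities are asserted for large $d$. We write $B_H(x,r)$ for closed balls and $\|\cdot\|_H$ for operator norms with respect to $|\cdot|_H$. Put $Q=I-P$, so that $H^{-1}Q=P$. Differentiation shows that
\begin{equation}\label{eq:jac}
H^{-1/2}D\hat m(y)H^{1/2}=\text{covariance of the }H^{-1/2}X_i\text{ under the weights }w_i(y).
\end{equation}

A subscript $\beta>0$ indicates that $H$ is replaced by $H/\beta$. Then $P_\beta\geq\min(1,\beta)P$, and
\begin{equation}\label{eq:dG}
\beta\,\partial_\beta G(H/\beta)=\tfrac12\tr\{P_\beta^2(3I-2P_\beta)\}\in\big[\tfrac12\tr P_\beta^2,\ \tfrac12d\big].
\end{equation}
If the eigenvalues of $H$ are bounded below, there is $q_0>0$ such that
\begin{equation}\label{eq:bdd}
Q\geq q_0I,\qquad G(H)\leq C\tr P^2 .
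\end{equation}

The integral of $y\mapsto e^{-|x-y|_H^2/2}$ under $N(\pm\mu,I)$ is
\begin{equation}\label{eq:M}
M^\pm(x)=(\det Q)^{1/2}\exp\{-(x\mp\mu)^\top P(x\mp\mu)/2\}.
\end{equation}
Let $M=(M^++M^-)/2$ and $L_x(y)=e^{-|x-y|^2_H/2}/M(x)$. The probability $\Pi_x$ with density $L_xf$ is the law of
\[
Y=Px+SQ\mu+Q^{1/2}\xi,
\]
where $\xi\sim N(0,I)$ and $S$ is an independent sign with mean $\tanh(\mu^\top Px)$. The mean of $Y$ is the population mean shift map
\[
m(x)=Px+Q\mu\tanh(\mu^\top Px).
\]
We shall use the identities
\begin{equation}\label{eq:zeta}
\begin{aligned}
H^{-1/2}(Y-x)&=P^{1/2}\{\xi-Q^{1/2}(x-S\mu)\},\\
\zeta:=H^{-1/2}(Y-Px)&=P^{1/2}(\xi+SQ^{1/2}\mu),
\end{aligned}
\end{equation}
and we write $\zeta_i=H^{-1/2}(X_i-Px)$.

The Hanson--Wright inequality \citep[Theorem 6.2.1]{versh} gives
\[
\PP(|\xi^\top A\xi-\tr A|>t)\leq2\exp\{-c\min(t^2/d,t)\}\qquad\text{when }\|A\|\leq1.
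\]
Put $J(x)=\frac12(|Px|^2-\tr P-\log\det Q)$. By \eqref{eq:M}, \eqref{eq:zeta}, this inequality and the normal tail bound, for each $\varepsilon>0$ there is $c>0$ such that
\begin{equation}\label{eq:conc}
\Pi_x\{\log L_x(Y)>J(x)+\varepsilon d\}\leq e^{-cd}
\end{equation}
for all $H$ and all $|x|\leq2\sqrt d$.

Let $X_0\sim f$ be independent of the sample. The expected mass of a data-based set is the probability that it contains $X_0$. For any sequence of matrices with $\|A\|\leq1$, the Borel--Cantelli lemma gives $X_0^\top AX_0=\tr A+o(d)$ almost surely. Each proof needs this only for countably many sequences, namely $I$, $P_\beta$ and $P_\beta^2$ with $\beta$ rational. We may therefore condition on $X_0=x$, where $x$ is a nonrandom sequence with this property, and integrate afterwards by Fatou's lemma. Such an $x$ is called \textit{typical}. It satisfies $J(x)=G(H)+o(d)$.

\subsection{One mean shift step}

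The truncation in the first lemma is the one used for importance sampling in \cite{cd18}. Applying it in a Hilbert space makes the bound uniform on a large ball.

\begin{lemma}\label{lem:approx}
For each $\varepsilon>0$ there are $\delta,c>0$ with the following property. For all $n$, $H$ and $x$ such that $|x|\leq2\sqrt d$ and $J(x)\leq\log n-\varepsilon d$, with probability at least $1-e^{-cd}$,
\[
|\hat m(y)-m(y)|_H+\|D\hat m(y)-Dm(y)\|_H\leq e^{-cd}\quad\text{for all }y\in B_H(x,\delta\sqrt d).
\]
\end{lemma}

\begin{proof}
Let $\hat\Psi(a)=n^{-1}\sum_iL_x(X_i)e^{a^\top\zeta_i}$ and $\Psi=\E\hat\Psi$. Then
\[
H^{-1/2}\{\hat m(x+H^{1/2}a)-Px\}=\nabla\log\hat\Psi(a),
\]
and $m$ is related to $\Psi$ in the same way.

Put $\Phi(v)=(v^{\otimes j}/\sqrt{j!})_{j\geq0}$, so that $\langle\Phi(v),\Phi(v')\rangle=e^{v^\top v'}$. Let $W$ be the difference between $n^{-1}\sum_iL_x(X_i)\Phi(\sqrt\delta\,\zeta_i)$ and its expectation. Pairing $W$ with $\Phi(a/\sqrt\delta)$ gives
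\[
|\hat\Psi(a)-\Psi(a)|\leq e^{2\delta d}\|W\|\qquad\text{for all }a\in\mathbb C^d\text{ with }|a|\leq2\delta\sqrt d .
\]
Split each summand of $W$ according to whether $L_x(X_i)\leq ne^{-\varepsilon d/2}$. Bound the first part through its variance, and the second by the Cauchy--Schwarz inequality under $\Pi_x$. This yields
\[
\E\|W\|\leq\big[e^{-\varepsilon d/4}+2\,\Pi_x\{L_x>ne^{-\varepsilon d/2}\}^{1/2}\big]\big(\E e^{\delta|\zeta|^2}\big)^{1/2}.
\]
By \eqref{eq:conc} the square bracket is at most $e^{-c_1d}$, where $c_1$ does not depend on $\delta$. By \eqref{eq:zeta}, $\E e^{\delta|\zeta|^2}\leq e^{2\delta\Delta^2}(1-4\delta)^{-d/2}$ for $\delta<1/4$. So, if $\delta$ is small, Markov's inequality shows that $|\hat\Psi-\Psi|\leq e^{-c_1d/3}$ on the complex ball with probability at least $1-e^{-c_1d/3}$.

Cauchy's estimates along complex lines give the same bound, up to a factor 2, for the gradient and the Hessian of $\hat\Psi-\Psi$ at real $a$ with $|a|\leq\delta\sqrt d$. At such points $\Psi(a)\geq e^{-\Delta|a|}$ by Jensen's inequality. Also $|\nabla\Psi|/\Psi$ and $\|\nabla^2\Psi\|/\Psi$ are $O(d)$ by \eqref{eq:zeta}. Hence the first two derivatives of $\log\hat\Psi-\log\Psi$ are exponentially small.
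\end{proof}

We call $H$ \textit{critical} if $G(H)=\log n+o(d)$ and $\tr P^2\geq cd$. The next lemma establishes, for such matrices, the Poisson limit for extreme energies that is known in the random energy model \citep{bkl02}.

\begin{lemma}\label{lem:ext}
Let $H$ be critical and $x$ typical. Let $F$ be the distribution function of $E_i=|x-X_i|_H^2/2$, and define $t_0$ by $nF(t_0)=1$. Then:
\begin{enumerate}
\item[(i)] $t_0\leq d$ and $t_0+\log\{nM(x)\}=o(d)$;
\item[(ii)] $nF(t_0+s)\to e^s$ for each $s\in\R$;
\item[(iii)] for each $b>1$ and large $d$, $nF(t_0+s)\leq e^{bs}$ for all $s\geq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $F=(F^++F^-)/2$ according to the two components. The set $\{(y,t):|x-y|_H^2\leq2t\}$ is convex, and marginals of log-concave functions are log-concave \citep{prekopa}. Thus $\log F^\pm$ are concave on $(0,\infty)$.

Let $\tau(\beta)=\tr\{P_\beta(2I-P_\beta)\}/(2\beta)$. Direct calculation gives $-\beta\tau'(\beta)=\partial_\beta G(H/\beta)$. By \eqref{eq:dG} and criticality, both $\partial_\beta G(H/\beta)$ and $-\tau'(\beta)$ lie in $[cd,Cd]$ for $1/2\leq\beta\leq2$.

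Fix a rational $\beta$ in this range. By \eqref{eq:M},
\[
\log M_\beta^\pm(x)=-G(H/\beta)-\beta\tau(\beta)+o(d).
\]
By \eqref{eq:zeta}, if either component is tilted by $e^{-\beta E_i}$, then $E_i$ has mean $\tau(\beta)+o(d)$ and variance $O(d)$. So there is $r=o(d)$ such that $|E_i-\tau(\beta)|\leq r$ has tilted probability at least $1/2$. Put $t_\beta=\tau(\beta)+r$. Undoing the tilt gives the first of the following bounds, and Markov's inequality gives the second, uniformly in $t$:
\begin{equation}\label{eq:ld}
\begin{aligned}
\log F^\pm(t_\beta)&\geq-G(H/\beta)-o(d),\\
\log F^\pm(t)&\leq-G(H/\beta)+\beta(t-t_\beta)+o(d).
\end{aligned}
\end{equation}
It follows that $t_\beta<t_0$ if $\beta>1$, and $t_\beta>t_0$ if $\beta<1$. Letting $\beta\to1$ gives $t_0=\tau(1)+o(d)$. As $\tau(1)\leq d/2$, this proves (i).

Fix $K>0$. If $\beta>1$, then $t_0-K-t_\beta\geq cd$. For $t\geq t_0-K$, concavity bounds the derivative of $\log F^\pm$ at $t$ by the slope of the chord from $t_\beta$ to $t$. By \eqref{eq:ld} this slope is at most $\beta+o(1)$, uniformly in $t$. In the same way, if $\beta<1$ the derivative is at least $\beta-o(1)$ for $0<t\leq t_0+K$. The derivative of $\log F$ is a convex combination of those of $\log F^\pm$. Taking $\beta$ close to one proves (ii) and (iii).
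\end{proof}

\begin{lemma}\label{lem:crit}
If $H$ is critical and $x$ is typical, then $|\hat m(x)-m(x)|_H=o_P(\sqrt d)$.
\end{lemma}

\begin{proof}
Write $w_i=w_i(x)$, and let $E_{(1)}<E_{(2)}<\cdots$ be the ordered $E_i$. By Lemma \ref{lem:ext}(ii), any fixed number of the variables $e^{E_{(j)}-t_0}$ converge jointly in law to the arrival times $\Gamma_j$ of a unit rate Poisson process. We have $1/\max_iw_i=\sum_je^{E_{(1)}-E_{(j)}}$, and $\sum_j\Gamma_1/\Gamma_j=\infty$ almost surely. Therefore $\max_iw_i\to0$ in probability. Moreover, by Lemma \ref{lem:ext}(i),
\[
\bar L:=n^{-1}\sum_iL_x(X_i)\geq e^{-E_{(1)}}/\{nM(x)\}=e^{o_P(d)} .
\]
For any $\eta>0$,
\begin{align*}
|\hat m(x)-Px|_H^2=\Big|\sum_iw_i\zeta_i\Big|^2\leq{}&2d\max_iw_i+\eta d+\sum_iw_i(|\zeta_i|^2-2d)_+\\
&+\sum_{i\neq j}w_iw_j(\zeta_i^\top\zeta_j-\eta d)_+ .
\end{align*}
Multiply the last two sums by $\bar L$ and $\bar L^2$, respectively. Since $w_i=L_x(X_i)/(n\bar L)$, the products have expectations at most $\E(|\zeta|^2-2d)_+$ and $\E(\zeta^\top\zeta'-\eta d)_+$, where $\zeta'$ is an independent copy of $\zeta$. Both are at most $e^{-cd}$, by \eqref{eq:zeta} and the tail bounds above. Hence the two sums tend to zero in probability. Finally, $\eta$ is arbitrary and $|m(x)-Px|_H\leq\Delta$.
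\end{proof}

\subsection{Capture by a single observation}

A well separated point attracts a neighbourhood of itself, as in the retrieval results of \citep{ramsauer,lm24}. We need this uniformly over small bandwidths.

\begin{lemma}\label{lem:trap}
Fix $0<b<\beta_1$ and $c_0>0$. Given a matrix $H_0$, call $X_i$ \emph{isolated} if
\[
\sum_{j\neq i}\exp(-b|X_j-X_i|_{H_0}^2/2)\leq e^{-c_0d}.
\]
There is $\delta>0$ such that, for large $d$ and every $H=H_0/\beta$ with $\beta\geq\beta_1$, the ball $B_{H_0}(X_i,\delta\sqrt d)$ around an isolated observation lies in one cluster of $\hat{\mathscr C}_H$. Different isolated observations lie in different clusters.
\end{lemma}

\begin{proof}
Let $X_i$ be isolated and put $r_j=|X_j-X_i|_{H_0}$. Then $r_j^2\geq2c_0d/b$ for $j\neq i$. Choose $\eta>0$ with $1-2\eta>b/\beta_1$, and let $\delta=\eta(2c_0/b)^{1/2}$. For $y$ in the ball we have $|y-X_i|_{H_0}\leq\eta r_j$, so that
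\[
w_j(y)\leq w_j(y)/w_i(y)\leq\exp\{-(1-2\eta)\beta r_j^2/2\}.
\]
Consequently
\[
\beta\sum_{j\neq i}w_j(y)r_j^2\leq C\sum_{j\neq i}\exp\{-(b/\beta_1)\beta r_j^2/2\}\leq Ce^{-c_0d}.
\]
The left side bounds $\|D\hat m(y)\|_{H_0}$, by \eqref{eq:jac}. It also bounds $|\hat m(y)-X_i|_{H_0}$, because $\beta r_j\geq1$. So $\hat m$ is a contraction of the ball into itself, with a fixed point within $Ce^{-c_0d}$ of $X_i$. The lower bound on $r_j$ shows that these fixed points are distinct.
\end{proof}

\begin{lemma}\label{lem:capture}
Let $H_0$ be critical and $\beta_1>1$. If $H=H_0/\beta$, where $\beta\geq\beta_1$ may depend on $d$, then $H$ is inconsistent.
\end{lemma}

\begin{proof}
In this proof $P$, $Q$, $M$, $\Pi_x$ and the notation of Lemma \ref{lem:ext} refer to $H_0$, while $\hat m$ and $w_i$ refer to $H$. Let $x$ be typical, and call $X_i$ \textit{near} if $E_i\leq t_0$. The expected number of near observations is one.

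\textit{Near observations are isolated.} Fix $b\in(1,\beta_1)$. By \eqref{eq:dG}, $G(H_0/b)\geq\log n+2c_0d$ for some $c_0>0$. Since $g(p)\leq-\frac12\log(1-p)$, every $z\in\R^d$ satisfies
\[
M_b(z)\leq(\det Q_b)^{1/2}\leq e^{-G(H_0/b)}\leq e^{-2c_0d}/n .
\]
Conditionally on $X_i$, the probability that it is not isolated is thus at most $e^{-c_0d}$. Hence all near observations are isolated with probability at least $1-e^{-c_0d}$. Let $\delta$ be given by Lemma \ref{lem:trap}.

\textit{Near observations are aligned with $x$.} Say that $y$ is \textit{aligned} with $x$ if $|y|\leq3\sqrt d$ and $x^\top y\geq\frac12\tr P$. Because $\tr P\geq\tr P^2\geq cd$, a point drawn from $\Pi_x$ fails to be aligned with probability at most $e^{-cd}$. So the expected number of near observations that are not aligned is at most $ne^{t_0}M(x)e^{-cd}$. This tends to zero by Lemma \ref{lem:ext}(i).

\textit{One near observation dominates with positive probability.} Put $s_j=E_j-t_0$. Lemma \ref{lem:ext}(iii), with an exponent in $(1,b)$, gives
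\[
\E\sum_je^{-bs_j}1\{s_j>0\}\leq\int_0^\infty be^{-bs}nF(t_0+s)\,ds\leq C_1 .
\]
For $K>0$, consider the event that, for some $i$,
\[
s_i\leq-K,\qquad s_j>0\text{ for all }j\neq i,\qquad\sum_{j\neq i}e^{-bs_j}\leq10C_1 .
\]
The events for different $i$ are disjoint. So the probability is at least
\[
nF(t_0-K)\{(1-1/n)^{n-1}-1/10\},
\]
whose lower limit exceeds $e^{-K}/4$. On the event, $w_j(x)\leq e^{-K}e^{-\beta_1s_j}$ and $|X_j-X_i|_{H_0}\leq2(2E_j)^{1/2}\leq3\sqrt d\,(1+s_j)$ for $j\neq i$. Hence
\[
|\hat m(x)-X_i|_{H_0}\leq3\sqrt d\,e^{-K}\sum_{j\neq i}(1+s_j)e^{-\beta_1s_j}\leq Ce^{-K}\sqrt d,
\]
where $C$ does not depend on $K$. Fix $K$ so that $Ce^{-K}\leq\delta$. If $X_i$ is isolated, Lemma \ref{lem:trap} then puts $x$ in the cluster of $X_i$.

\textit{Conclusion.} For each isolated $X_i$, let $R_i$ be the set of points of its cluster with which it is aligned. The three steps show that $\liminf\E\,\PP_f(\bigcup_iR_i)\geq e^{-K}/4$. By Chebyshev's inequality, $\PP_f(R_i)\leq C/d$ for every $i$. The $R_i$ lie in different clusters, so the two clusters in \eqref{eq:dist} meet at most two of them. Thus ${\rm dist}(\hat{\mathscr C}_H,\mathscr C_0)\geq\PP_f(\bigcup_iR_i)-2C/d$.
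\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In (a) and (b) a scalar $H$ also has eigenvalues bounded below, because $G(H)=O(d)$. So \eqref{eq:bdd} holds. Let $x$ be typical, let $x_l$ and $\hat x_l$ be its $l$th iterates under $m$ and $\hat m$, and put $\epsilon_l=|\hat x_l-x_l|_H$. Working in an eigenbasis of $P$ and using $\sum_{j\geq0}p^j(1-p)=1$, we find
\begin{equation}\label{eq:orbit}
|x_l-P^lx|\leq\Delta\qquad\text{for all }l\geq0 .
\end{equation}
In particular $|x_l|\leq2\sqrt d$. Also
\begin{equation}\label{eq:Dm}
H^{-1/2}Dm(y)H^{1/2}=P+\frac{(PQ)^{1/2}\mu\mu^\top(PQ)^{1/2}}{\cosh^2(\mu^\top Py)},
\end{equation}
and this symmetric matrix lies between $0$ and $I-(1-\mu^\top P\mu)Q$.

(a) Let $u=\mu/\Delta$ and $Pu=pu$. Passing to a subsequence, assume that $p$ converges. Its limit lies in $(\Delta^{-2},1)$. On $u^\perp$ the map $m$ acts as $P$, and on the coordinate $t=u^\top y$ it acts as
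\begin{equation}\label{eq:phi}
\varphi(t)=pt+(1-p)\Delta\tanh(p\Delta t).
\end{equation}
This function is odd, increasing and strictly concave on $(0,\infty)$, with $\varphi'(0)>1$. It has one positive fixed point $t_*<\Delta$, which attracts $(0,\infty)$ and satisfies $\varphi'(t_*)<1$. So there are constants $r>0$ and $\rho<1$ such that $\|Dm\|_H\leq\rho$ on the two disjoint slabs $|u^\top y\mp t_*|\leq r$. Everywhere, $\|Dm\|_H\leq1+\Delta^2$.

By \eqref{eq:orbit}, $J\leq G(H)+o(d)$ at the points $x_0,\dots,x_d$ and $\pm t_*u$. With probability tending to one, the conclusion of Lemma \ref{lem:approx} holds at all of them. Then $\hat m$ maps a small ball of fixed radius around each of $\pm t_*u$ into itself as a contraction. The two balls lie in distinct clusters $D_\pm$, which do not depend on $x$.

Fix $\eta>0$ and suppose that $\eta\leq u^\top x\leq1/\eta$. There is $l_0$, independent of $d$, such that $|u^\top x_l-t_*|\leq r/2$ for $l\geq l_0$. Starting from $\epsilon_0=0$, induction gives
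\[
\epsilon_{l+1}\leq(1+\Delta^2)\epsilon_l+e^{-cd}\quad(l<l_0),\qquad
\epsilon_{l+1}\leq\rho\epsilon_l+e^{-cd}\quad(l_0\leq l<d),
\]
with $\epsilon_l\leq Ce^{-cd}$ throughout. Since $|x_d-t_*u|_H\to0$, we conclude that $x\in D_+$. Likewise $x\in D_-$ if $\eta\leq-u^\top x\leq1/\eta$. The law of $u^\top X_0$ is continuous and does not depend on $d$, so letting $\eta\to0$ proves (a).

(b) By \eqref{eq:Dm}, $m$ is now a contraction of $\R^d$ for $|\cdot|_H$, with a constant factor $\rho<1$ and fixed point $0$. For $l\geq1$, \eqref{eq:orbit} gives $|Px_l|\leq(1-q_0)|Px|+\Delta$. Hence, by \eqref{eq:bdd},
\[
J(x_l)\leq G(H)-\tfrac12q_0\tr P^2+o(d)\leq(1-c)G(H)+o(d)\leq\log n-\varepsilon d
\]
for some $\varepsilon>0$, and the same bound holds for $J(0)$. With probability tending to one, the conclusion of Lemma \ref{lem:approx} holds at $x_1,\dots,x_d$ and $0$. In particular $\hat m$ is a contraction of $B_H(0,\delta\sqrt d)$ into itself, and this ball lies in one cluster $D$.

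It remains to control the first step. Passing to a subsequence, let $G(H)/d\to\gamma\leq\alpha$. If $\gamma<\alpha$, Lemma \ref{lem:approx} applies at $x$. If $\gamma=\alpha$, then $H$ is critical by \eqref{eq:bdd}, and Lemma \ref{lem:crit} applies. In both cases $\epsilon_1=o_P(\sqrt d)$. As long as $\epsilon_l\leq\delta\sqrt d$ and $1\leq l<d$, we have $\epsilon_{l+1}\leq\rho\epsilon_l+e^{-cd}$. Since $|x_d|_H\to0$, it follows that $x\in D$ with probability tending to one. So $\PP_f(D)\to1$ in probability, and $\EDM(H)\to1/2$.

(c) Choose $\beta>1$ so that $H_0=\beta H$ satisfies $G(H_0)=\log n$. By \eqref{eq:dG}, $\log\beta\geq2\{G(H)-\log n\}/d\geq c$. The eigenvalues of $H_0$ are bounded below, either because those of $H$ are, or because $H_0$ is scalar with $G(H_0)=O(d)$. Thus $H_0$ is critical by \eqref{eq:bdd}, and Lemma \ref{lem:capture} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:classes}]
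(a) If $\alpha>g(\Delta^{-2})$, take a fixed $h^2$ slightly below $\Delta^2-1$ and apply Theorem \ref{thm:main}(a). Conversely, if the infimum has lower limit zero, some scalar bandwidth is consistent along a subsequence. With $p=1/(1+h^2)$ we have $G(H)=dg(p)$ and $\mu^\top P\mu=p\Delta^2$. So \eqref{eq:nec} forces $\alpha\geq g(\Delta^{-2})$.

(b) For the upper bound, give $H$ a fixed entry slightly below $\Delta^2-1$ on the support of $\mu$, and the entry $d$ elsewhere. Theorem \ref{thm:main}(a) applies. For the lower bound, note that $\mu^\top P\mu/\Delta^2$ is the average of the $p_j$ over the support of $\mu$. Jensen's inequality gives $G(H)\geq kg(\mu^\top P\mu/\Delta^2)$. So \eqref{eq:nec}, along any subsequence, forces $\alpha\geq\kappa g(\Delta^{-2})$.

(c) Let $u=\mu/\Delta$. If $n/d\to\infty$, the matrix $n^{-1}\sum_iX_iX_i^\top-I-\mu\mu^\top$ tends to zero in operator norm, in probability \citep[Theorem 4.7.1]{versh}. Hence, for both choices of $\Sigma$ and with a suitable sign of $v$, we have $|v-u|\to0$ and $\lambda:=|\ell-2|/2\to(\Delta^2-1)/2$ in probability. In the data-based case,
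\[
n^{-1}\sum_i\{(v-u)^\top X_i\}^2\leq\ell\,|v-u|^2=o_P(1).
\]
So in both cases the empirical law of the $v^\top X_i$ converges weakly, in probability, to the law of $u^\top X_0$. Also $(v-u)^\top X_0=o_P(1)$.

Write $y^\perp$ for the component of $y$ orthogonal to $v$. Since $\sum_{i=0}^n|X_i|^2=O_P(nd)$, we have $\max_{0\leq i\leq n}|X_i^\perp|_H=o_P(1)$. Fix $R$ and let $\Omega=\{y:|v^\top y|\leq R,\ |y^\perp|_H\leq1\}$. On $\Omega$, the weights $w_i(y)$ agree with the univariate weights of the points $v^\top X_i$ up to factors $1+o_P(1)$, uniformly in $i$ and $y$. The functions $z\mapsto z^je^{-(t-z)^2/(2\lambda)}$, $j=0,1,2$, are uniformly bounded and Lipschitz for $|t|\leq R$ and $\lambda$ in a compact subset of $(0,\infty)$. So the weighted means and variances converge uniformly.

By \eqref{eq:jac}, $\hat m$ and $D\hat m$ are therefore within $o_P(1)$ of the map $y\mapsto\varphi(v^\top y)v$ and its derivative, uniformly on $\Omega$ and in the norms given by $H$. Here $\varphi$ is \eqref{eq:phi} with $p=2/(1+\Delta^2)>\Delta^{-2}$. Take $R=1/\eta+\Delta+1$. With probability tending to one, $\hat m$ contracts small balls around $\pm t_*v$ into themselves. It also brings every $y\in\Omega$ with $\eta\leq\pm v^\top y\leq1/\eta$ into the corresponding ball in a bounded number of steps. Apply this to $y=X_0$ and let $\eta\to0$.
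\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:grad}]
We first locate the eigenvalues $\lambda_1,\dots,\lambda_d$ of $\HM$. Let $\psi(\omega)=e^{-\omega^\top H\omega/2}$. By Parseval's identity,
\[
(2\pi)^d\Big\{\int|\nabla f|^2-{\rm MISE}_1(H)\Big\}=A(H)-V(H),
\]
where
\begin{align*}
A(H)&=\int|\omega|^2e^{-|\omega|^2}\cos^2(\mu^\top\omega)\{2\psi-(1-n^{-1})\psi^2\}\,d\omega,\\
V(H)&=n^{-1}\int|\omega|^2\psi^2\,d\omega .
\end{align*}
Put $T(B)=\int|\omega|^2e^{-\omega^\top B\omega}d\omega=\frac12\pi^{d/2}(\det B)^{-1/2}\tr B^{-1}$. The expression in braces in $A(H)$ lies between $\psi$ and $2\psi$. Therefore
\[
V(H)=T(H)/n,\qquad A(H)\leq2T(I+H/2),\qquad A(\lambda I)\geq\tfrac14T\{(1+\lambda/2)I\}.
\]
For the last bound, drop the component along $\mu$ from $|\omega|^2$, and use that the squared cosine of a centred normal variable has mean at least $1/2$.

Define $\lambda_*$ by $\log(1/2+1/\lambda_*)=2\alpha$. For each fixed $\lambda>\lambda_*$ we have $V(\lambda I)/A(\lambda I)\to0$. All three classes contain $\lambda I$, so a minimizer $H$ satisfies
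\[
A(H)-V(H)\geq\tfrac18T\{(1+\lambda/2)I\}>0 .
\]
Since $\tr(I+H/2)^{-1}\leq\min(d,2\tr H^{-1})$, this inequality implies
\[
\sum_j\log(1/2+1/\lambda_j)\leq2\log(4n),\qquad
\sum_j\log(1+\lambda_j/2)\leq d\log(1+\lambda/2)+O(1).
\]
For each large $d$ these constraints define a compact set of positive definite matrices, which also shows that minimizers exist.

Let $U(z)=\log(1/2+1/z)+(2/\lambda_*)\log(1+z/2)$. Then $U'(z)=2(1/\lambda_*-1/z)/(2+z)$. So $U$ has a unique minimum at $\lambda_*$, and it tends to infinity at $0$ and at $\infty$. Combining the two constraints and letting $\lambda\downarrow\lambda_*$ gives $d^{-1}\sum_j\{U(\lambda_j)-U(\lambda_*)\}\to0$.

Suppose that $\theta$ is continuous on $(0,\infty)$ with $|\theta(z)|\leq C(1+|\log z|)$. For every $\eta>0$ there is $C_\eta$ such that $|\theta-\theta(\lambda_*)|\leq\eta+C_\eta\{U-U(\lambda_*)\}$. Consequently
\begin{equation}\label{eq:spec}
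d^{-1}\sum_j\theta(\lambda_j)\to\theta(\lambda_*).
\end{equation}
In particular $G(\HM)/d\to g\{1/(1+\lambda_*)\}=\alpha+\chi(\lambda_*)/2$, with $\chi$ as in \eqref{eq:chi}. Now $\chi(0)=0$, $\chi(\infty)=\log2$, and $\chi'(\lambda)$ has the sign of $2\lambda^2+3\lambda-1$. So $\chi$ has a single positive root $\lambda_0$, and is negative before it and positive after it. Thus $\chi(\lambda_*)$ has the sign of $\alpha_0-\alpha$.

(a) If $\alpha<\alpha_0$, choose $\beta>1$ with $g\{1/(1+\beta\lambda_*)\}=\alpha$. By \eqref{eq:spec}, the matrix $\beta\HM$ is critical. Lemma \ref{lem:capture} gives the claim.

(b) In the scalar class, \eqref{eq:spec} says that $h^2\to\lambda_*$. If $\alpha>\alpha_1(\Delta)$, then $\chi(\lambda_*)<0$ and $\lambda_*<\Delta^2-1$, so Theorem \ref{thm:main}(a) applies. If $\alpha_0\leq\alpha<\alpha_1(\Delta)$, then $\chi(\lambda_*)\leq0$ and $\lambda_*>\Delta^2-1$, so Theorem \ref{thm:main}(b) applies. The case $\alpha<\alpha_0$ is part (a).

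(c) Here $h^2\to\lambda=e^{-2\alpha}$, and
\[
g\{1/(1+\lambda)\}-\alpha=\tfrac12\{\log(1+\lambda)-\lambda/(1+\lambda)^2\}>0 .
\]
The claim follows from Theorem \ref{thm:main}(c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}]
We have $\beta\,\partial_\beta\tilde G(H/\beta)=\frac12\tr\{P_\beta(2I-P_\beta)\}\leq d/2$. So there are a rational $b<1$ and $c_0>0$ such that $\tilde G(H/b)\geq\log n+3c_0d$. Condition on a typical value of $X_1$. By \eqref{eq:M}, the expectation of $\sum_{j>1}\exp(-b|X_j-X_1|_H^2/2)$ is at most
\[
n\exp\{-\tilde G(H/b)+o(d)\}\leq e^{-2c_0d}.
\]
Hence, with probability tending to one, $X_1$ is isolated in the sense of Lemma \ref{lem:trap} with $H_0=H$ and $\beta_1=1$. By exchangeability, all but $o_P(n)$ observations are isolated, and these lie in distinct clusters. Each remaining observation belongs to at most one of those clusters. This proves the first claim.

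For the gradient bandwidth, \eqref{eq:spec} gives $\lim\tilde G(\HM)/d>\frac12\log(1+1/\lambda_*)>\alpha$. Finally, let $g(\Delta^{-2})<\alpha<\tilde g(\Delta^{-2})$. Consistent scalar bandwidths exist by Theorem \ref{thm:classes}(a). By \eqref{eq:nec}, each of them satisfies $\liminf\tilde G(H)/d\geq\tilde g(\Delta^{-2})>\alpha$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{azizyan} M.~Azizyan, Y.-C. Chen, A.~Singh, and L.~Wasserman. Risk bounds for mode clustering. arXiv:1505.00482, 2015.

\bibitem{bm24} G.~Biroli and M.~M\'ezard. Kernel density estimators in large dimensions. arXiv:2408.05807, 2024.

\bibitem{bkl02} A.~Bovier, I.~Kurkova, and M.~L\"owe. Fluctuations of the free energy in the REM and the $p$-spin SK models. {\em The Annals of Probability}, 30:605--651, 2002.

\bibitem{ccm} A.~Casa, J.E. Chac\'on, and G.~Menardi. Modal clustering asymptotics with applications to bandwidth selection. {\em Electronic Journal of Statistics}, 14:835--856, 2020. References are to the version arXiv:1901.07300, 2019.

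\bibitem{chacon15} J.E. Chac\'on. A population background for nonparametric density-based clustering. {\em Statistical Science}, 30:518--532, 2015.

\bibitem{cd13} J.E. Chac\'on and T.~Duong. Data-driven density derivative estimation, with applications to nonparametric clustering and bump hunting. {\em Electronic Journal of Statistics}, 7:499--532, 2013.

\bibitem{cdw11} J.E. Chac\'on, T.~Duong, and M.P. Wand. Asymptotics for general multivariate kernel density derivative estimators. {\em Statistica Sinica}, 21:807--840, 2011.

\bibitem{cm13} J.E. Chac\'on and P.~Monfort. A comparison of bandwidth selectors for mean shift clustering. arXiv:1310.7855, 2013.

\bibitem{cd18} S.~Chatterjee and P.~Diaconis. The sample size required in importance sampling. {\em The Annals of Applied Probability}, 28:1099--1135, 2018.

\bibitem{cgw16} Y.-C. Chen, C.R. Genovese, and L.~Wasserman. A comprehensive approach to mode clustering. {\em Electronic Journal of Statistics}, 10:210--241, 2016.

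\bibitem{cgw17} Y.-C. Chen, C.R. Genovese, and L.~Wasserman. Statistical inference using the Morse--Smale complex. {\em Electronic Journal of Statistics}, 11:1390--1433, 2017.

\bibitem{derrida} B.~Derrida. Random-energy model: an exactly solvable model of disordered systems. {\em Physical Review B}, 24:2613--2626, 1981.

\bibitem{fh75} K.~Fukunaga and L.~Hostetler. The estimation of the gradient of a density function, with applications in pattern recognition. {\em IEEE Transactions on Information Theory}, 21:32--40, 1975.

\bibitem{lm24} C.~Lucibello and M.~M\'ezard. Exponential capacity of dense associative memories. {\em Physical Review Letters}, 132:077301, 2024.

\bibitem{prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. {\em Acta Scientiarum Mathematicarum}, 34:335--343, 1973.

\bibitem{ramsauer} H.~Ramsauer et al. Hopfield networks is all you need. In {\em International Conference on Learning Representations}, 2021.

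\bibitem{vw04} S.~Vempala and G.~Wang. A spectral algorithm for learning mixture models. {\em Journal of Computer and System Sciences}, 68:841--860, 2004.

\bibitem{versh} R.~Vershynin. {\em High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{wj93} M.P. Wand and M.C. Jones. Comparison of smoothing parameterizations in bivariate kernel density estimation. {\em Journal of the American Statistical Association}, 88:520--528, 1993.

\bibitem{yt20} R.~Yamasaki and T.~Tanaka. Properties of mean shift. {\em IEEE Transactions on Pattern Analysis and Machine Intelligence}, 42:2273--2286, 2020.

\end{thebibliography}
\end{document}
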